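# Deadlock Prediction Is Undecidable for Planar Single-Integrator Robots under Decentralized CBF Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) keep robots apart, but they can also stop them short of their goals. We ask whether this outcome can be predicted from the initial positions. We consider identical single-integrator disks in the empty plane, each running the standard decentralized CBF quadratic program with a proportional nominal controller, in continuous time and without noise. For any rational gains and safety distance, we construct one team with fixed algebraic goals for which it is undecidable whether a rational start leads to deadlock or brings every robot to its goal. Each instance keeps its outcome on a small open ball of starts. For this team, the probability of success from a random start is not computable, and no semialgebraic set describes the successful starts, even up to a null set. The proof uses the KKT conditions to show that the vanishing gaps of a jam can run an arbitrary program, and that the whole jam can be made to dissolve if the program halts. The team is very large, and the construction needs exactly placed goals.

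**Keywords:** Collision Avoidance, Deadlock, Computability

## 1 Introduction

A common way to make a multirobot system safe is to pass each robot's go-to-goal command through a quadratic program (QP) whose constraints come from CBFs [3,4]. The price is *deadlock*: the robots may come to rest before they arrive. Grover, Liu and Sycara [1] showed that deadlocks are force equilibria on a graph of touching robots. They left open the problem of finding all initial conditions that lead to deadlock, and suggested computing this set by backward reachability. Their sequel [2] identifies symmetric starts of two and three robots that belong to it.

This paper considers three questions about general teams:

1. Can an algorithm tell from the initial positions whether a team will deadlock?
2. Can we compute the probability of success, or describe the successful starts by a formula up to a null set?
3. How long must a nearly motionless team be observed before we know that it will never finish?

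We show that the first two answers are no, and that the third has no computable bound. Given any program, we construct a team, a set of goals, and a ball of initial configurations for each large input $n$. If the program halts on $n$, then all robots reach their goals from every start in the ball. Otherwise every start in the ball leads to deadlock. The program is stored only in the number of robots and the positions of their goals. The tasks themselves are trivial: each robot starts near its goal, and the nominal controllers alone would finish without collision.

We use the single-integrator model of [2], and do not treat the double-integrator model of [1]. The result concerns exact dynamics and specially placed goals. It says nothing about typical or small teams.

Section 3 recalls the controller, and Section 4 shows that each active constraint in a jam acts as a first-order lag. In Section 5 we design a network that computes correctly whatever its lags are, and in Section 6 we build it from equal disks. Section 7 proves that the robots follow this network and that halting releases all of them. Section 8 states the main theorem and its consequences.

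## 2 Prior Work

Two lines of work are relevant: the dynamics of CBF controllers, and computation by dynamical systems.

### 2.1 Prior Work on Deadlock and Regions of Attraction

Deadlock under CBF-QPs was reported in [3] and analyzed through duality in [1,2]. Stable undesired equilibria were exhibited in [5], and [6] is a recent example of a controller modified to avoid deadlock. For safety filters on linear plants, [7] gives sufficient conditions for convergence and divergence. The authors of [8] determine the region of attraction completely for stable planar plants with one affine constraint, and give oscillating and chaotic examples with three states. We know of no earlier undecidability result for the multirobot CBF-QP. Motion *planning* for disks, in contrast, is decidable [9].

### 2.2 Prior Work on Undecidability in Dynamical Systems

Simulation of machines by piecewise affine maps goes back to [10,11], and the iteration of a map by two alternately clocked registers is due to Branicky [12]. We use both ideas, as well as the additive form of the classical planar crossover [13]. Graça and Zhong [14] construct an analytic system with a non-computable basin of attraction. Hirota [15] obtains non-computable basin probabilities for replicator dynamics by simulating each input on a set of positive measure, and we pass from balls to probabilities in the same way. Lubiw and Schaefer [16] prove hardness results for static configurations of touching equal disks.

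In these dynamical constructions, the vector field or payoff is designed to carry the program. Here the interaction law is prescribed, local and the same for all robots, and no robot's distance to its goal ever increases. Our contribution is to obtain an unbounded computation from this law, and to make its outcome decide the task of the whole team.

## 3 Decentralized Control with CBFs: Review

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, dynamics $\dot p_i=u_i$, goal $g_i$ and nominal control $\hat u_i=k_p(g_i-p_i)$. Let $h_{ij}=|p_j-p_i|^2-D_s^2$. As in [2], the robot applies

$$u_i=\arg\min_u|u-\hat u_i|^2\quad\text{subject to}\quad (p_j-p_i)\cdot u\le\tfrac{\gamma}{4}h_{ij}\quad\text{for all }j\ne i.\tag{1}$$

The parameters $k_p,\gamma,D_s$ are arbitrary positive rationals. Rescaling length and time, we take $D_s=1$ and $\gamma=2$. A configuration is *safe* if all $h_{ij}>0$. Two robots *touch* if $h_{ij}=0$.

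**Definition 1** ([2]). Robot $i$ is in deadlock if $u_i=0$ and $p_i\ne g_i$.

The constraints give $\dot h_{ij}\ge-2h_{ij}$, so safe configurations stay safe and deadlock is approached asymptotically. Since $u_i$ is the projection of $\hat u_i$ onto a convex set containing $0$,

$$\hat u_i\cdot u_i\ge|u_i|^2.\tag{2}$$

Thus $|u_i|\le|\hat u_i|$, and $|g_i-p_i|$ never increases.

On safe configurations $u=0$ is strictly feasible, so $u_i$ is continuous in $p$. Two active constraints cannot have opposite normals, because their right sides are positive. They cannot have the same unit normal either, because $(r^2-1)/r$ is increasing in the distance $r$. Hence $u_i$ is locally a continuous selection of finitely many smooth functions, and so is locally Lipschitz. Trajectories are therefore unique and exist for all $t\ge0$.

We write $\hat e_\theta=(\cos\theta,\sin\theta)$, and $\nu_{ij}$ for the unit vector from $p_i$ to $p_j$.

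## 4 Analysis of $N$ Robots Near Deadlock

### 4.1 KKT Conditions in the Limit

The KKT conditions of (1) say that $u_i$ is feasible and that $\hat u_i-u_i$ is a nonnegative combination of the active normals $\nu_{ij}$. We need the force equilibrium of [1] at a limit point.

**Lemma 1.** *Every safe trajectory has a limit point $\bar p$ with the following property. If no two robots touching $i$ at $\bar p$ lie in exactly opposite directions, then $g_i-\bar p_i$ is a nonnegative combination of the $\nu_{ij}$ with $j$ touching $i$.*

*Proof.* By (2), $\int_0^\infty|u|^2dt<\infty$. Choose times tending to infinity along which $u\to0$ and $p\to\bar p$. At each of them, $\hat u_i-u_i$ is a nonnegative combination of at most two active normals. Pass to a subsequence on which their indices are fixed. Activity and $u_i\to0$ give $h_{ij}\to0$ for these indices. The limiting normals are not opposite, so the coefficients are bounded and we may pass to the limit. ∎

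### 4.2 KKT Conditions Near a Jam

Let $p^*$ be a configuration with all distances at least $1$, and put $x=p-p^*$. A pair touching at $p^*$ is a *contact*, with normal $n_{ij}=p_j^*-p_i^*$. Define the *setbacks* $a=-n_{ij}\cdot x_j$ and $b=-n_{ij}\cdot x_i$. Their difference $b-a$ is the *linear gap*. If it is positive, then $h_{ij}>0$.

Suppose that the constraint of $i$ with $j$ is active and that $u_i=O(|x|)$. Then (1) gives

$$\dot b=a-b+O(|x|^2).$$

Fix $\alpha\in(0,1)$, put $\lambda=1-\alpha$, and measure lengths and speeds in the shrinking unit $\varepsilon e^{-\alpha t}$. Up to the quadratic error, we obtain

$$b=\lambda^{-1}La,\qquad\text{speed of }i\text{ towards }j=b-a=\lambda^{-1}(L-\lambda)a.\tag{3}$$

Here $L$ is the *lag*

$$(Lf)(t)=\lambda\int_0^\infty e^{-\lambda s}f(t-s)\,ds.$$

Signals are extended to $t<0$ by constants, called their *history*, which encode the initial condition.

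In the shrinking unit, a jam therefore keeps transmitting signals forever. A robot can follow another but cannot push it, so the signals must correspond to forward motion. We call a signal $s$ *admissible* if $(L-\lambda)s$ is bounded below by a positive constant at all times considered, including $t<0$. Lags and positive linear combinations of admissible signals are admissible.

## 5 Computation with Lags

### 5.1 A Circuit for a Counter Machine

Let $\mathcal K\subset\mathbb N$ be computably enumerable. Some counter machine, started with $n$ in its first counter and $0$ in the others, halts exactly when $n\in\mathcal K$ [17]. Each instruction either increments a counter, or tests a counter and decrements it if it is positive. We assume that the initial state is not the halting state. Add a counter that starts at $n$ and is incremented at every step, also after halting.

Encode a configuration by a vector. Its coordinate $q$ is a rational code of the state, equal to $2$ for the halting state and in $[0,\frac12]$ otherwise. A counter with value $c$ contributes the coordinate $2^{-c}$. The coordinate of the added counter is called $z$, and after $k$ steps it equals $z_k=2^{-n-k}$. Let $a_0$ be the initial vector.

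One step is an affine map $\Phi_j$ on each of finitely many disjoint closed boxes $\Omega_j$. In each box, $q$ lies in a small interval around one code, the tested counter lies in $[0,0.6]$ or in $[0.9,1.1]$, and the other counters lie in $[0,1.1]$. For a large rational $K$, the coordinatewise expression

$$\Phi(y)=\max_j\max\big(0,\min(\Phi_j(y),\,2-K\operatorname{dist}_\infty(y,\Omega_j))\big)$$

equals $\Phi_j$ on $\Omega_j$ and has all coordinates in $[0,2]$. It is built from rational affine operations, $\max$ and $\min$.

The circuit has two vector registers $A,B$, a clock $(X,Y)$ and a ramp $H$:

$$\begin{aligned}
A&=\max\big(\Phi(B)-(8-X)_+,\ \min(A,\ \Phi(B)+(8-X)_+)\big),\\
B&=\max\big(\Phi(A)-(8+X)_+,\ \min(B,\ \Phi(A)+(8+X)_+)\big),\\
X&=X+\max(-A_z,\min(A_z,-Y)),\\
Y&=Y+\max(-A_z,\min(A_z,X)),\\
H&=H+\max(0,\min(1,\ H+A_q-1)).
\end{aligned}\tag{4}$$

We write each $\min(y,y')$ as $-\max(-y,-y')$. We also insert identity operations so that every argument of a $\max$ is the result of an affine operation. The second summands in the last three equations are called *increments*.

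**Definition 2.** Assign an integer $j\ge1$ to each nonconstant argument of each operation in (4), and replace that argument by its image under $L^j$. Let $j_X,j_Y,j_H$ be the total lags of the first summands in the last three equations. A *lagged run* is a solution of the resulting system on an interval $[0,T)$, in which the result of each operation may carry an error of at most $z_0^3e^{-\beta t}$. Its history is

$$A=B=a_0,\qquad X=H=0,\qquad Y=-10j_X/j_Y.$$

All subexpressions have the corresponding histories, except that the increment of $X$ has history $0$.

**Theorem 1 (Simulation).** *Fix $\lambda$, the lags and an integer $J$, and put $\sigma=1/j_H$. For every sufficiently small $\beta>0$ there are constants $C,H_1$ such that, for all large $n$, every lagged run has these properties.*

*(a) The variables $A,B,X,Y$ are bounded by $C$, $H\ge-1$, and $|H-L^jH|\le C$ for $j\le J$.*

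*(b) If the machine does not halt within $k$ steps, then $|H|\le1$ for $t\le k$.*

*(c) If $n\in\mathcal K$ and $T=\infty$, then $H\to\infty$.*

*(d) Whenever $H\ge H_1$, we have $|H-L^jH-j\sigma|\le\sigma/300$ for $j\le J$.*

The proof is in Appendix A. Informally, $X$ oscillates between about $-10$ and $10$. Register $A$ copies $\Phi(B)$ when $X\ge8$, and $B$ copies $\Phi(A)$ when $X\le-8$. Each step halves the speed of the clock, which gives the registers time to settle to the increasing precision that the counters require.

### 5.2 A Planar Network

A *network* is a finite directed graph with four kinds of vertices. A *copy* has one input and two outputs. A *sum*, a *difference* and a *max* each have two inputs and one output. An edge $e$ has a rational weight $w_e>0$ and an integer length $\ell_e\ge1$. If its tail carries the signal $s$, it delivers $w_eL^{\ell_e}s$. The signal $s_v$ of a vertex $v$ is its operation applied to the delivered signals.

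Our network has four parts. Weights are $1$ unless specified, and trees of copies supply repeated uses of a signal.

1. **Lock.** A difference $S$ feeds a copy $F$ through an edge of weight $2$, and $F$ feeds the plus input of $S$. This cycle is the *lock*, and $\ell$ is its length. The other output of $F$ is copied into five *taps*.

2. **Sources.** Take a cycle consisting of a sum, a difference and a copy. The sum adds one tap and the difference subtracts another. Give the two routes from $F$ to the difference equal lengths. The taps cancel, so the signal of the copy satisfies $s=L^js$ and stays constant. We use two such sources, $R=M$ and $U=1$. The large constant $M$ enters only through the history.

3. **Circuit.** Represent each subexpression $y$ of (4) by $R+y$. A $\max$ is then a max vertex. An affine operation is realized by
$$R+\textstyle\sum_ic_iy_i+c_0=\sum_ic_i(R+y_i)+(1-\sum_ic_i)R+c_0U.$$
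We write the right side as the difference of two sums with positive coefficients, each accumulated starting from a positive multiple of $R$. We also form $W=\frac32R-(R+H)$, which is $M/2$ minus a lag of $H$.

4. **Control of the lock.** A difference $S'$ subtracts $W$ from the fifth tap and feeds the minus input of $S$. Give the route from $F$ through $S'$ to $S$ the same length as the edge from $F$ to $S$.

Let $r$ be the length of the route from $W$ through $S'$ to $S$, and put $V=(2L^\ell-1)W$. The two copies of $s_F$ cancel at $S$. Hence $s_{S'}$ is a lag of $V$, and

$$s_S=L^rW,\qquad\text{the minus input of }S\text{ receives }L^rV.\tag{5}$$

Draw the network with simple crossings, none of them on the lock. Replace each crossing of signals $s,s'$ by the following planar gadget. Copy each signal, add the two inner copies, and copy the result. Then subtract the outer copy of $s$ from $s+s'$ on one side, and the outer copy of $s'$ on the other. Give the two outer edges length $3$ and the other edges of the gadget length $1$. The gadget exchanges the signals and applies $L^3$ to each. If we first multiply all original lengths by a large integer, we can deduct these extra lags from the crossed edges. This preserves all equalities of length.

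The resulting plane network has two properties that we will use.

**(N1)** Every vertex signal is a positive linear combination of lags of $R$, $U$, $W$, $V$ and the signals $R+y$, where the lag $L^0$ is allowed.

This is immediate from the construction. For the second property, call the following inputs *leading*: the input of a copy, the plus input of a difference, both inputs of a max, and one chosen input of each sum.

**(N2)** The choices can be made, and the vertices ordered with $S,F$ first, so that every other vertex comes after the tails of its leading inputs.

Before the crossings are replaced, list the taps, then $S'$ and the sources, then all affine operations (which are led by $R$), and then all max vertices. Put each copy tree directly after its root. In a crossing gadget, both differences can be listed as soon as either entry copy has been listed. So the gadgets preserve (N2).

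Finally, we fix the history. Take $R=M$, $U=1$, the history of Definition 2, $W=s_S=s_{S'}=M/2$ and $s_F=M$, and evaluate the remaining vertices. These values are positive for large $M$. They satisfy every vertex equation, except that of the max vertex giving the increment of $X$, which is off by $z_0$.

## 6 Geometry of the Jam

### 6.1 Gates, Beads and Pegs

Each vertex becomes a robot, called a *gate*. An edge of length $\ell_e$ becomes a path of $\ell_e$ contacts between its two gates. The interior robots of this path are *beads*. In each of these contacts, the robot nearer the tail is the *support* and the other is its *follower*.

Each bead, copy gate and max gate also touches one further robot, its *peg*, which touches nothing else. There is one exception: the last bead before the minus input of $S$ has no peg. We call this bead $Q$.

Describe each bead in its own frame, possibly reflected. Its support is at angle $0$ and its follower is at $180^\circ+\tau$, where the *turn* $\tau>0$ is small. Its peg is at an angle $\psi\in(90^\circ,90^\circ+\tau)$. Then

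$$\hat e_\tau=c\,\hat e_0+\omega\,\hat e_\psi,\qquad c=\frac{\sin(\psi-\tau)}{\sin\psi},\qquad\omega=\frac{\sin\tau}{\sin\psi}.\tag{6}$$

A bead that slides along its peg multiplies its setback by $c$. As $\psi$ varies, $c$ takes every value in $(\cos\tau,1/\cos\tau)$.

Up to rotation and reflection, the gates have the following contact directions. The input at $0^\circ$ is always leading. A sign $+$ or $-$ says that the peg of the adjacent bead lies on the counterclockwise or the clockwise side.

| Gate | Inputs | Peg | Outputs |
|---|---|---|---|
| copy | $0^\circ(+)$ | $93^\circ$ | $160^\circ(+)$, $260^\circ(+)$ |
| sum | $0^\circ(+)$, $120^\circ(+)$ | none | $240^\circ(+)$ |
| difference | plus $0^\circ(-)$, minus $93^\circ(-)$ | none | $174^\circ(+)$ |
| max | $0^\circ(+)$, $279^\circ(-)$ | $93^\circ$ | $186^\circ(-)$ |

The lock leaves $F$ through the output at $160^\circ$. As members of the lock, $S$ and $F$ therefore also obey (6), with $\psi=93^\circ$ and with $\tau=-6^\circ$ and $\tau=-20^\circ$ respectively. For them $\omega<0$. The place of the peg of $S$ is taken by $Q$.

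**Theorem 2 (Layout).** *There is $\zeta\in(0,1^\circ)$ such that, after all lengths are multiplied by any sufficiently large even integer $m$, the gates and beads can be placed with all bead turns in $[\zeta/2,3\zeta]$. For every choice of the bead angles $\psi$, the prescribed contacts have length $1$ and all other distances exceed $1$.*

The proof is in Appendix B.

We now check that the gates perform their operations under the ideal law (3), with all robots sliding along their pegs and $Q$ moving along $\hat e_0$.

- Since $\hat e_{60^\circ}=\hat e_0+\hat e_{120^\circ}$, a sum gate adds its two setbacks. By (6), a difference gate combines them with one positive and one negative coefficient. In both cases, let $s_v$ be the same combination of the setbacks of the two supports.
- A copy or max gate has displacement $-\xi\hat e_{3^\circ}$, and its speed is limited by its tightest support. Hence $\xi=\lambda^{-1}Ls_v$, where $s_v$ is the maximum of $a/(n\cdot\hat e_{3^\circ})$ over its supports, with setbacks $a$ and normals $n$. These denominators are positive, and the setbacks passed to its followers are positive multiples of $\xi$.

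Count the tail gate $v$ as the first robot of an edge $e$. Then the setback that the $j$-th robot passes to its follower is a positive multiple of $L^js_v$. The edge thus delivers

$$K_e\,\lambda^{-\ell_e}\Big(\prod c\Big)L^{\ell_e}s_v.$$

Here $K_e>0$ depends only on the two gates, the product is over the beads, and $Q$ contributes the factor $\cos\tau$. The range of the product exhausts $(0,\infty)$ as $m\to\infty$.

Fix $m$ so large that $w_e/K_e$ lies in this open range for every edge, and that $k_p(\ell-2)\ge4$. From now on all lengths include the factor $m$. Let $J$ be ten times the total length of the edges. Choose a rational

$$0<\alpha<\min\big(k_p/2,\ 1/(100J)\big)$$

so small that each $\lambda^{\ell_e}w_e/K_e$ also lies in the corresponding range. Then choose the angles $\psi$ so that every edge has exactly its weight $w_e$. In particular,

$$\prod_{i\in\text{lock}}c_i=2\lambda^\ell>\tfrac32.\tag{7}$$

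This defines $p^*$. Our requirements on it are finitely many semialgebraic conditions with algebraic coefficients. By Tarski's theorem [18], we may take $p^*$ to be algebraic.

### 6.2 Goals and Initial Positions

The pegs and $Q$ have goals $g_i=p_i^*$. Every other robot has a goal $g_i=p_i^*+\eta_id_i$ with $\eta_i>0$. For a gate, $d_i=\hat e_{1^\circ}$. For a bead, $d_i=\hat e_\theta$ with $0<\theta<\psi-90^\circ$. Inspection of the angles gives two facts.

**(G1)** The direction $d_i$ is interior to the cone spanned by the normals to the peg and to any one support. For a sum or difference gate, it is interior to the cone spanned by the normals to the two supports.

**(G2)** We have $d_i\cdot n_{ij}<0$ at every contact, except possibly when $j$ is the support of a bead or a leading support of a gate.

By (G1), all robots other than the pegs and $Q$ are in deadlock at $p^*$.

For a bead of the lock, put $c_i'=\cos(\tau-\theta)/\cos\theta$. This number increases to $c_i$ as $\theta$ increases to $\psi-90^\circ$. For $S$ and $F$, put $c_i'=c_i$. By (7), we can choose the angles $\theta$ so that

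$$\prod_{i\in\text{lock}}c_i'>\tfrac54.\tag{8}$$

Every robot of the lock satisfies $d_i\cdot\hat e_\tau\ge c_i'\,d_i\cdot\hat e_0$. Because of (8), we can choose their $\eta_i$ as fixed multiples of a small number $\eta$, so that at $g$ each contact of the lock has a positive linear gap of order $\eta$.

Now order the robots. The lock comes first. The other gates follow in the order (N2), and the beads of each edge are inserted in sequence after its tail. The pegs and $Q$ come last. Choose each remaining $\eta_i$ much smaller than all earlier ones. At every contact not within the lock, (G2) says that the goal direction of the earlier robot points away from the later one. Hence all linear gaps are positive at $g$. All these choices can be made algebraic.

Let $x^0(z_0)$ be the displacement prescribed by the history of the network. In it the pegs are undisplaced, their partners are displaced tangentially, and $Q$ is displaced along $-\hat e_0$. For large $M$, (3) shows that all its linear gaps between supports and followers are positive. It is piecewise affine in $z_0$, so for small $z_0$ it agrees with an affine function, which we again call $x^0$.

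Let $x^1$ move each peg by $1$ towards its partner, move that partner by $2$ in the same direction, and fix the other robots. Define the polynomial arc and the open balls

$$P(z)=p^*+z^4x^0(z)+z^8x^1,\qquad\mathcal B_n=\{p:\ |p-P(2^{-n})|<2^{-12n}\}.$$

Put $\varepsilon=2^{-4n}$. For large $n$, all linear gaps are positive on $\mathcal B_n$, so this ball is safe.

Two observations hold for all $t\ge0$ along any trajectory from $\mathcal B_n$. First, by (2), every robot stays within $2\eta_i+O(\varepsilon)$ of $p_i^*$, where $\eta_i=0$ for the pegs and $Q$. All speeds are $O(\eta)$, so only the constraints of contacts can be active. Second, the nominal velocity of a peg points away from its partner. The peg therefore moves freely, with $x_i(t)=e^{-k_pt}x_i(0)$.

## 7 Deadlock and Its Resolution

The remaining constants are chosen in this order: a small $\beta<\min(\alpha,k_p-\alpha)$ as in Theorem 1, a large rational $M$, and a lower bound on $n$.

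**Theorem 3 (The Jam Computes).** *There is a constant $C$ such that, for all large $n$ and all $p(0)\in\mathcal B_n$, there is $T\in(0,\infty]$ with*

$$|x(t)|+|u(t)|\le C\varepsilon e^{-\alpha t}\qquad\text{for }t<T.$$

*If the machine does not halt within $k$ steps, then $T\ge k$. If $n\in\mathcal K$, then $T$ is finite, and at time $T$ some bead $i$ of the lock satisfies $|g_i-p_i|<|g_i-p_i^*|$.*

*Proof.* We study a reduced system with prescribed active sets, and then verify that its solution satisfies (1). In the reduced system:

- pegs move freely;
- $Q$ projects its nominal control onto the boundary line of its support constraint;
- every other robot meets its peg and support constraints with equality, except that a max gate uses only the tighter of its two supports.

Let $T$ be the first time at which $|x|=C_0\varepsilon e^{-\alpha t}$ or $W=-(r+3)\sigma$, where $C_0$ is chosen below. Call a quantity *negligible* if, in the unit $\varepsilon e^{-\alpha t}$, it is $O(\varepsilon e^{-\beta t})$ on $[0,T)$.

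**Step 1: the reduced system is a lagged run.** All velocities are $O(|x|)$. The terms $O(|x|^2)$ and the displacements of the pegs are negligible. The displacement of a robot normal to its peg starts at $O(\varepsilon^2)$ and relaxes at rate $1$ with negligible forcing, so it is negligible. The same holds for the displacement of $Q$ perpendicular to $\hat e_0$, which relaxes at rate $k_p$. The initial discrepancy from the history also has a negligible effect. Hence the formulas of Section 6.1 and the network equations hold up to negligible errors.

Each source satisfies $s=L^js+f$ with $f$ negligible. By formula (12) of Appendix A, it differs negligibly from the constant $s(0^-)+\frac\lambda j\int_0^Tf$. Thus $R$ and $U$ differ negligibly from constants $R_\infty=M+O(\varepsilon)$ and $U_\infty=1+O(\varepsilon)$.

Decode each circuit signal $s$ as $y=(s-R_\infty)/U_\infty$. The decoded signals satisfy the lagged equations (4) up to negligible errors. Their histories are within $O(\varepsilon)$ of those in Definition 2, and correcting these costs another negligible error. Since $\varepsilon=z_0^4$, we have a lagged run for large $n$.

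By Theorem 1(a) and $W\ge-(r+3)\sigma$, we get $-1\le H\le M/2+O(1)$. All signals are therefore bounded independently of $C_0$. For large $C_0$, the first stopping condition never occurs. The claims about the size of $T$ now follow from Theorem 1(b) and (c).

**Step 2: all signals are admissible.** In this step and the next, $O(1)$ is independent of $M$ and $n$. By (N1), it suffices to consider $R$, $U$, $R+y$, $W$ and $V$. We use

$$(L-\lambda)s=\alpha s+(Ls-s).$$

The sources are clearly admissible. Each subexpression $y$ is $O(1)$ or $\pm H+O(1)$. So $R+y\ge M/2-O(1)$ and $Ly-y=O(1)$, and $R+y$ is admissible for large $M$.

The same argument applies to $W$ and $V$ at times when $W>M/4$. At the other times $H\ge H_1$, and Theorem 1(d) gives

$$|L^jW-W-j\sigma|\le\sigma/100\qquad(j\le J/2).\tag{9}$$

At such times $LW-W$ and $LV-V$ are at least $0.9\sigma$. Also $W,V\ge-J\sigma$ and $\alpha J<0.01$. Hence $(L-\lambda)W$ and $(L-\lambda)V$ are at least $\sigma/2$.

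**Step 3: the active sets are correct.** By Step 2 and (3), every support moves away from its followers, and the linear gaps between them are positive. This includes the slack input of a max gate $v$, whose gap is at least a positive multiple of $(L-\lambda)s_v$. The margins are of order $\varepsilon e^{-\alpha t}$ and dominate all errors. Thus the omitted constraints hold.

For a robot other than $Q$ and the pegs, $\hat u_i-u_i=k_p\eta_id_i+O(\varepsilon)$. Its multipliers are positive by (G1).

The multiplier of $Q$ is positive if its nominal speed towards its support exceeds its actual speed. By (3) and (5), it suffices to have, with a fixed margin,

$$(k_p-\alpha)L^rV>\lambda(L^rV-L^{r-1}V).$$

When $W>M/4$, the left side is at least $k_pM/8-O(1)$ and the right side is $O(1)$. Otherwise (9) gives $L^rV\ge(2\ell-4)\sigma$. The left side is then at least $k_p(\ell-2)\sigma\ge4\sigma$, and the right side is at most $2\sigma$.

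All KKT conditions hold, so the reduced solution is the trajectory of (1) up to time $T$.

**Step 4: halting makes the lock overshoot.** If $T<\infty$, then $W(T)=-(r+3)\sigma$. By (5) and (9), $L^2s_S(T)<-\sigma/2$. The first bead after $S$ therefore has a negative setback. Up to a negligible error, its displacement is a positive multiple of $\hat e_{\psi-90^\circ}$, of order $\varepsilon e^{-\alpha T}$. Hence $2\eta_id_i\cdot x_i>|x_i|^2$, which is the last claim. ∎

This overshoot may be extremely small, but by (2) it cannot be undone. The gain around the lock exceeds $1$, and we show next that this leaves the robots no resting place other than their goals.

**Theorem 4 (All Robots Are Released).** *Let $n$ be large and $p(0)\in\mathcal B_n$. If at some time a bead $i$ of the lock satisfies $|g_i-p_i|<|g_i-p_i^*|$, then $p(t)\to g$.*

*Proof.* **Step 1: $Q$ never passes its goal.** In the frame of $Q$, write $-x_Q=|x_Q|\hat e_\phi$. Initially $\phi$ is close to $0$. We claim that $|\phi|\le45^\circ$ at all times.

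The normal to the support of $Q$ stays within $5^\circ$ of $\hat e_0$, and the normal to $S$ stays within $5^\circ$ of $-\hat e_0$. Suppose that $\phi\in[40^\circ,50^\circ]$. The angle $\phi$ does not increase provided that $u_Q$ is zero or has direction in $[\phi,\phi+180^\circ]$.

If the constraint with $S$ is inactive, then $u_Q$ is a positive multiple of $\hat e_\phi$ minus a nonnegative multiple of the support normal, so the condition holds. If that constraint is active, then $u_Q\cdot\nu_{QS}\ge0$, and $u_Q\cdot\hat e_\phi\ge0$ by (2). The direction of $u_Q$ then lies in $[85^\circ,\phi+90^\circ]$, so the condition holds again. Negative $\phi$ is symmetric, and the claim follows.

Let $\bar p$ be the limit point of Lemma 1. No robot has two opposite contacts at $p^*$, so for small $\eta$ the lemma applies to every robot. From now on, all quantities are evaluated at $\bar p$, and $f_i=g_i-\bar p_i$. Distances to goals are monotone, so it suffices to prove that every $f_i$ vanishes. We already know this for the pegs.

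Say that $i$ *presses* $j$ if they touch and $f_i\cdot\nu_{ij}>0$. By Lemma 1, a robot with $f_i\ne0$ presses some $j$. In that case

$$|g_i-\bar p_j|^2=|f_i-\nu_{ij}|^2<1+|f_i|^2.\tag{10}$$

**Step 2: the lock arrives.** Suppose that some robot $i$ of the lock has $f_i\ne0$. If $j$ is a neighbor outside the lock, then (G2) and $|x_j|\ll\eta$ show that $|g_i-\bar p_j|-1$ is positive and of order $\eta$. Since $|f_i|^2=O(\eta^2)$, inequality (10) fails. So $i$ presses a neighbor $j$ in the lock.

The linear gap of this contact at $g$ is positive and of order $\eta$, and $\nu_{ij}=n_{ij}+O(\eta)$ is a unit vector. Therefore

$$\nu_{ij}\cdot(f_j-f_i)=\nu_{ij}\cdot(g_j-g_i)-1>0.$$

It follows that $f_j\ne0$ and that $j$ does not press $i$. So $j$ presses its other neighbor in the lock. Continuing around the cycle, we find that all consecutive robots of the lock touch.

In the frame of each lock robot, put $\mathrm{in}_i=\hat e_0\cdot x_i$ and $\mathrm{out}_i=\hat e_\tau\cdot x_i$. Let $i+1$ denote the follower of $i$ in the lock. Since they touch,

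$$\mathrm{in}_{i+1}=\mathrm{out}_i+\tfrac12|x_i-x_{i+1}|^2\ge\mathrm{out}_i.$$

We claim that

$$\mathrm{in}_i>0\quad\Longrightarrow\quad\mathrm{out}_i\ge(c_i'-O(\eta))\,\mathrm{in}_i.\tag{11}$$

There are three cases.

**Case 1: a bead touching its peg.** Here $\hat e_\psi\cdot x_i=\frac12|x_i|^2\ge0$ and $\omega>0$. So (6) gives $\mathrm{out}_i\ge c_i\,\mathrm{in}_i$.

**Case 2: a bead not touching its peg.** Let $\Lambda(y)=(\hat e_\tau-c_i'\hat e_0)\cdot y$. Then

$$\Lambda(\hat e_\varphi)=\sin\tau\,\sin(\varphi-\theta)/\cos\theta.$$

Since $0<\theta<\tau$, this is negative at $\varphi=0$ and at $\varphi=180^\circ+\tau$. For small $\eta$, it is also negative on the actual normals to the support and the follower. Lemma 1 gives $\Lambda(f_i)\le0$. As $\Lambda(d_i)=0$, we get $\Lambda(x_i)=-\Lambda(f_i)\ge0$, which implies (11).

**Case 3: the gates $F$ and $S$.** Since $F$ does not overlap its peg, $\hat e_\psi\cdot x_F\le\frac12|x_F|^2$. Since $S$ does not overlap $Q$,

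$$n_{SQ}\cdot x_S\le n_{SQ}\cdot x_Q+|x_Q|^2+|x_S|^2\le|x_S|^2,$$

because Step 1 gives $n_{SQ}\cdot x_Q\le-\frac12|x_Q|$. In both cases

$$\hat e_\psi\cdot x_i\le|x_i|^2\le O(\eta)\big(\mathrm{in}_i+|\hat e_\psi\cdot x_i|\big).$$

Hence $\hat e_\psi\cdot x_i\le O(\eta)\,\mathrm{in}_i$. Since $\omega<0$, (6) gives (11).

The bead in the hypothesis still satisfies $2\eta_id_i\cdot x_i>|x_i|^2$ at $\bar p$. It also satisfies $\hat e_\psi\cdot x_i\le\frac12|x_i|^2$. Its direction $d_i$ is a positive combination of $\hat e_0$ and $\hat e_\psi$ whose second coefficient is less than $1$. Hence $\mathrm{in}_i>0$. Going once around the lock, (8) and (11) give $\mathrm{in}_i\ge(\frac54-O(\eta))\,\mathrm{in}_i$, a contradiction. Thus all robots of the lock are at their goals.

**Step 3: the other robots arrive.** Proceed in the order of Section 6.2. Suppose that all robots before $i$ are at their goals and that $\eta_i>0$. Let $j$ be a contact of $i$.

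If $j$ is earlier, it has moved away from $i$ by an amount of order $\eta_j\gg\eta_i$. If $j$ is later, then $d_i\cdot n_{ij}<0$ and $|x_j|\ll\eta_i$. In either case, $|g_i-\bar p_j|-1$ is at least a fixed positive multiple of $\eta_i$. Since $|f_i|\le2\eta_i$, inequality (10) fails for every $j$, and so $f_i=0$.

Finally, both neighbors of $Q$ have moved away by amounts much larger than $\varepsilon$. Thus $Q$ touches nothing, and $f_Q=0$. ∎

## 8 Characteristics of the Basin of Attraction

Let $\mathcal G$ be the set of safe starts from which $p(t)\to g$. Let $\mathcal D$ be the set of safe starts from which $p(t)$ converges to a configuration with a robot in deadlock.

**Theorem 5 (Deadlock Encodes Halting).** *Let $k_p,\gamma,D_s$ be positive rationals, let $\rho>0$, and let $\mathcal K\subset\mathbb N$ be computably enumerable. There are integers $N,n_0$, a safe algebraic goal configuration $g$, and a polynomial arc $P$ with algebraic coefficients, such that the following holds under (1) for every $n\ge n_0$. Let $\mathcal B_n$ be the open ball of radius $2^{-12n}D_s$ about $P(2^{-n})$.*

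1. *If $n\in\mathcal K$, then $\mathcal B_n\subset\mathcal G$.*
2. *If $n\notin\mathcal K$, then $\mathcal B_n\subset\mathcal D$, and every trajectory from $\mathcal B_n$ converges to $p^*=P(0)$.*
3. *In both cases, every robot starts within $\rho$ of its goal, and the nominal controllers alone would bring the team to $g$ without collision.*

*Proof.* Use the construction of Section 6 with $\eta$ small compared with $\rho$. Part 1 follows from Theorems 3 and 4. In part 2, Theorem 3 gives $T=\infty$, and so $p(t)\to p^*$. For part 3, the nominal trajectory lies on the segment from $p(0)$ to $g$. The linear gaps are positive at both ends of this segment, and hence along it. Pairs that are not contacts remain separated because $\eta$ is small. ∎

Speeds on these trajectories are at most $k_p\rho$. The theorem therefore also holds with any fixed positive speed limits added to (1). We can now answer the questions of the introduction.

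**Corollary 1.** *Take $\mathcal K$ to be undecidable. The team of Theorem 5 has these properties.*

*(a) No algorithm decides whether a rational start lies in $\mathcal G$ or in $\mathcal D$, even when promised that it lies in one of them.*

*(b) Choose the start uniformly among the safe configurations in any rational box with $p^*$ in its interior. The probability that all robots reach their goals is not a computable real number.*

*(c) Neither $\mathcal G$ nor $\mathcal D$ agrees, up to a null set, with a set definable in an o-minimal expansion of the real field.*

*(d) For every computable $f:\mathbb N\to\mathbb N$, there are infinitely many $n$ with $\mathcal B_n\subset\mathcal G$ such that, from every start in $\mathcal B_n$, both $|p-p^*|$ and $|u|$ stay below $C2^{-4n}$ until time $f(n)$.*

*Proof.* (a) A rational point of $\mathcal B_n$ can be computed from $n$.

(b) In a small ball about $g$ no constraint is active, so $\mathcal G$ consists of the safe starts whose trajectories enter this ball. The vector field is semialgebraic and locally Lipschitz. Tarski's algorithm finds Lipschitz constants on compact rational boxes of safe configurations, and Euler's method then gives verified enclosures of the flow. We can therefore enumerate rational open boxes whose union is $\mathcal G$.

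Let $\mathcal X$ be the given box, and let $n$ be so large that $\mathcal B_n\subset\mathcal X$. The volumes of $\mathcal G\cap\mathcal B_n$ and of $(\mathcal G\cap\mathcal X)\setminus\overline{\mathcal B_n}$ can both be computably approximated from below, uniformly in $n$. The safe part of $\mathcal X$ has positive computable volume. If the probability were computable, then so would be the sum of these two volumes, and hence each of them. The first equals $\operatorname{vol}\mathcal B_n$ if $n\in\mathcal K$ and $0$ otherwise. This would decide $\mathcal K$.

(c) We use two facts about o-minimal structures [19]. Definable subsets of $\mathbb R$ are finite unions of points and intervals, and a definable set with empty interior is nowhere dense. Suppose that a definable set $E$ agrees with $\mathcal G$ up to a null set. Then, for $n\ge n_0$, the definable set $\{z:P(z)\in\overline{\operatorname{int}E}\}$ contains $2^{-n}$ exactly when $n\in\mathcal K$. This is impossible, since $\mathcal K$ and its complement are both infinite. The argument for $\mathcal D$ is the same.

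(d) Otherwise, by Theorem 3, the machine would halt within $f(n)+1$ steps on all but finitely many $n\in\mathcal K$. This would decide $\mathcal K$. ∎

Part (c) covers all semialgebraic sets. The real field with the exponential function is o-minimal [20], so it also covers sublevel sets of finite feedforward networks with ReLU, sigmoid or tanh activations and arbitrary real weights. Lyapunov or barrier certificates of these forms can give inner approximations of $\mathcal G$, but for this team none of them is exact.

## 9 Conclusions

We showed that the approach to deadlock under the standard decentralized CBF-QP can carry out an arbitrary computation, and that the result of this computation can decide whether the whole team finishes its task. For planar single-integrator robots, the basin of attraction of deadlock therefore has no general algorithmic description, and no semialgebraic one. Guarantees for arbitrary teams must rest on sufficient conditions or on a modified controller.

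Several questions remain. We have not estimated the smallest team for which prediction is undecidable. Our construction tolerates small changes in the starts, but the proof does not cover perturbed goals or persistent noise. We also do not know whether the result holds for the double-integrator barrier of [1], or for the centralized QP, in which robots can push one another.

## Appendix

### A Proof of Theorem 1

Constants may depend on $\lambda$, $\beta$, $J$ and the lags, but not on $n$ or $k$. All statements refer to times before the end of the run. Put $T_k=(3/\beta)\log(1/z_k)$, so that $e^{-\beta T_k}=z_k^3$. We use three rules. Their constants require bounds on earlier values, which the induction below supplies.

**Rule 1 (intervals).** Suppose that the variables of an expression lie in given intervals on $[t',t'']$, where $t'\ge-T_0$. Then at time $t\in[t',t'']$, its lagged value is within $O(e^{-\beta(t-t')})$ of the interval obtained by interval arithmetic.

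Indeed, $L^j$ averages over the past with an exponentially decaying kernel, and the operations are Lipschitz. The errors are at most $e^{-\beta(t+T_0)}$.

**Rule 2 (loops).** If $y=L^jy+f$, where $y$ has constant history and $f$ has history $0$, then

$$y(t)=y(0^-)+f(t)+\frac\lambda j\int_0^tf+\int_0^t\kappa(t-s)f(s)\,ds,\qquad|\kappa(t)|\le Ce^{-2\beta t}.\tag{12}$$

To see this, expand the transfer function $\big(1-(\lambda/(\lambda+s))^j\big)^{-1}$ in partial fractions. It has a simple pole at $0$ with residue $\lambda/j$. Its other poles are simple and lie on the circle $|s+\lambda|=\lambda$, so they have negative real part. The full kernel $\lambda/j+\kappa$ is bounded. It is also nonnegative, being the kernel of $\sum_{i\ge1}L^{ij}$.

**Rule 3 (keeping).** Let $y=\max(\mathrm{lo},\min(y,\mathrm{hi}))$ be a register coordinate, and let $I$ be a closed interval. Suppose that $y\in I$ on $[t',t'+T_k]$. Suppose also that on $[t',t'']$, interval arithmetic gives $\mathrm{lo}\le\max I$ and $\mathrm{hi}\ge\min I$. Then $\operatorname{dist}(y,I)=O(z_k^3)$ on $[t',t'']$.

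Indeed, let $D$ equal $(y-\max I)_+$ after time $t'+T_k$ and $0$ before. After that time, $D\le L^jD+O(e^{-\beta(t-t')})$. The bounded nonnegative kernel of Rule 2 gives $D=O(z_k^3)$. The lower bound is proved in the same way.

Rule 3 with $I=[0,2]$ shows that all register coordinates always lie in $[-1,3]$.

**Induction hypothesis.** We construct times $t_k\ge k$ and vectors $a_k$, starting from $t_0=0$ and $a_{-1}=a_0$, with the following properties.

- We have $X(t_k)=0$ and $Y(t_k)=(-1)^{k+1}Y_k$, where $Y_0=10j_X/j_Y$ and $Y_k=Y_{k-1}+O(z_{k-1}T_{k-1})$.
- On the window $[t_k-T_k,t_k]$, we have $|X|\le1$. The newer register ($B$ for even $k$, $A$ for odd $k$) is within $z_k^2$ of $a_k$. The other register is within $8z_k^2$ of $a_{k-1}$.
- For $k\ge1$, we have $a_k=\Phi(a_{k-1})+O(z_{k-1}^2)$.

The history gives these properties for $k=0$. Since $\sum_kz_kT_k=O(n2^{-n})$, each $Y_k$ is close to $Y_0$.

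After $k$ steps, every exact counter coordinate is at least $z_k$. Each step therefore adds a relative error $O(z_k)$, and these errors sum to $O(z_0)$. It follows that $a_k$ lies in the correct box $\Omega_j$ and encodes the $k$-th configuration, with relative error $O(z_0)$ in the counters.

We describe the step for even $k$. For odd $k$, exchange the roles of the registers and negate $X$ and $Y$. The bound (13) below holds in both cases.

**The registers stay in range.** As long as $X\ge-4$, Rule 3 keeps $B$ within $2z_k^2=8z_{k+1}^2$ of $a_k$. Interval arithmetic then places $\Phi(B)$ within $O(z_k^2)$ of $\Phi(a_k)$. By Rule 3 again, each coordinate of $A$ stays between its values in $a_{k-1}$ and $\Phi(a_k)$, up to $O(z_k^2)$. In particular,

$$z_k/4\le A_z\le4z_k.\tag{13}$$

**The clock makes half a turn.** Let $\Theta(t)=\int_{t_k}^tA_z$ and $\delta_k=z_kT_k$, and consider intervals after $t_k$. By Rules 1 and 2, on any such interval

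$$|\Delta X|+|\Delta Y|=O(\Delta\Theta+z_k).$$

Suppose that $Y\le-5z_k$ throughout an interval. After its first $T_k$ time units, the increment of $X$ is a lag of $A_z$, up to an exponentially decaying error. Since $y-Ly=\lambda^{-1}\frac{d}{dt}Ly$, lagging changes the integral of $A_z$ by only $O(z_k)$. Treating the other cases in the same way, we obtain

$$\begin{aligned}
\Delta X&=\pm(\lambda/j_X)\Delta\Theta+O(\delta_k)&&\text{while }\mp Y\ge5z_k,\\
\Delta Y&=\pm(\lambda/j_Y)\Delta\Theta+O(\delta_k)&&\text{while }\pm X\ge5z_k.
\end{aligned}$$

Initially $Y$ is near $-Y_0$, so $X$ leaves the strip $|X|\le5z_k$ upwards within $\Delta\Theta=O(\delta_k)$. Both coordinates then increase at the stated rates until $Y=-5z_k$, at which time $X$ is near $10$. Next, $Y$ crosses its own strip within $\Delta\Theta=O(\delta_k)$. Finally, $X$ decreases to $0$ while $Y$ keeps increasing. Let $t_{k+1}$ be the first zero of $X$ in this last stage.

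Thus $(X,Y)$ follows the right half of the diamond $j_X|X|+j_Y|Y|=j_YY_k$, up to $O(\delta_k)$. In particular $X\ge-1$ throughout, which justifies (13), and $Y(t_{k+1})=Y_k+O(\delta_k)$. By (13), the half turn takes finite time. It contains a stretch with $X\ge8$ and ends with a stretch with $X\le4$, each of length of order $1/z_k\gg T_k$. We also have $|X|\le1$ on the new window.

**The new value is stored.** During the stretch with $X\ge8$, Rule 1 brings $A$ within $O(z_k^2)$ of $\Phi(a_k)$. Rule 3 keeps it there until $t_{k+1}$.

During the final stretch, which begins at some time $t'$, interval arithmetic gives $\mathrm{lo}\le-2$ and $\mathrm{hi}\ge4$. Each coordinate of $A$ therefore satisfies $y=L^jy+O(e^{-\beta(t-t')})$. By (12), $A$ is within $z_{k+1}^2$ of $a_{k+1}:=A(t_{k+1})$ on the new window. This completes the induction and bounds $A,B,X,Y$.

**The ramp.** Let $f$ be the lagged increment of $H$, including the error, so that $H=L^{j_H}H+f$. It lies in $[0,1]$ up to $O(z_0^3e^{-\beta t})$. By Rule 2, $H\ge-O(z_0^3)$.

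If the machine has not halted within $k$ steps, then $A_q\le0.6$ until $t_k$. As long as $|H|\le\frac18$, Rule 1 gives $f=O(z_0^3e^{-\beta t})$ on this range, and so $H=O(z_0^3)$. Thus the bound $\frac18$ is never reached, which proves (b).

If the machine halts, then eventually $A_q\ge\frac32$ and $f\ge\frac14$. Formula (12) gives (c).

By (12), $H-L^jH$ is the convolution of $f$ with a finite signed measure that has exponentially decaying tails and total mass $j/j_H=j\sigma$. This completes (a).

Formula (12) also gives $|H(t)-H(t')|\le C(1+|t-t'|)$. If $H(t)\ge H_1$, it follows that $H\ge4$ on a preceding interval whose length tends to infinity with $H_1$. Since $H\ge-1$ and $A_q\ge-1$ at all times, the lower bounds in Rule 1 show that $f$ is as close to $1$ as we wish on the second half of that interval. The convolution formula now gives (d). ∎

### B Proof of Theorem 2

We may give $Q$ a peg and delete it afterwards. Call the beads and pegs of an edge its *wire*.

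**Straight wires at a gate.** First consider the limiting pattern with $\tau=0$ and $\psi=90^\circ$. In coordinates along a wire, its beads are at $(1,0),(2,0),\dots$. Its pegs are at $(1,1),(2,-1),(3,1),\dots$, or at the mirror images of these points. Any two wires at a gate in the table fall into one of three cases.

- *They make an angle of $81^\circ$, with neither first peg between them.* All their robots are at distance at least $2\sin40.5^\circ-\cos40.5^\circ>0.53$ from the bisector, and the two wires lie on opposite sides of it.
- *They make an angle of $160^\circ$ or $174^\circ$.* The same holds with distance at least $\sin80^\circ-\cos80^\circ>0.8$.
- *They make an angle $\Delta\in\{93^\circ,100^\circ,120^\circ\}$, with exactly one first peg between them.* Put the wire that owns this peg along the positive $x$-axis, with the peg at $(1,1)$. Its robots have $x\ge1$ and $y\le1$. Every robot of the other wire has $x<0$ or $y\ge2\sin\Delta-\cos\Delta>2$.

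The peg of a gate lies at radius $1$. Its polar angle differs by at least $67^\circ$ from that of every bead, and by at least $48^\circ$ from that of every first peg. Its squared distance from a first peg is thus at least $3-2\sqrt2\cos48^\circ>1$, and its distance from every bead exceeds $1$. All other pegs have radius greater than $2$.

Hence all distances other than the prescribed contacts exceed $1$ by a fixed margin.

**Curved wires.** Each gate has three edges, so the gate or its mirror image matches their cyclic order in the plane network. Draw the edges as disjoint smooth arcs that leave the gates along straight segments in the prescribed directions. Add meanders to make their lengths proportional to the original $\ell_e$. Then scale the drawing so that the arc of $e$ has length $m\ell_e\cos\zeta$. Its curvature is $O(1/m)$.

Follow each arc by two kinds of moves. A *flat step* is a chord of length $1$. A *tent* consists of the two unit legs of an isosceles triangle whose base is a chord. Use four flat steps, one at each end and two that divide the arc roughly into thirds. Fill the rest evenly with $(m\ell_e-4)/2$ tents. This gives exactly $m\ell_e$ unit steps.

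Each base has length $2\cos\zeta+O(1/m)$. Keep the tents on one side of the arc, changing sides at an interior flat step if the signs in the table require it. Every turn is then $\zeta+o(1)$ or $2\zeta+o(1)$ as $m\to\infty$. Put each peg on the outer side of its turn, at any angle $\psi\in(90^\circ,90^\circ+\tau)$.

**Distances.** Seen from its bead, each peg makes obtuse angles with both neighbors of that bead. It is therefore farther than $1$ from these neighbors and from the pegs of the adjacent beads. Robots belonging to beads two or more steps apart on one wire are at distance at least $2-O(\zeta)$ for large $m$.

Within radius $10$ of a gate, the pattern is within $O(\zeta)$ of the straight pattern. Its margin therefore survives for small $\zeta$. Farther along the straight segments, different wires lie within $1.1$ of rays that are at least $81^\circ$ apart. Elsewhere, different arcs are separated by distances of order $m$. This proves the theorem. ∎

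## References

1. J. Grover, C. Liu, K. Sycara. Deadlock analysis and resolution for multi-robot systems (extended version). arXiv:1911.09146, 2019.
2. J. Grover, C. Liu, K. Sycara. The before, during, and after of multi-robot deadlock. *Int. J. Robotics Research* 42, 2023. arXiv:2206.01781.
3. L. Wang, A. D. Ames, M. Egerstedt. Safety barrier certificates for collisions-free multirobot systems. *IEEE Trans. Robotics* 33, 2017.
4. A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control* 62, 2017.
5. M. F. Reis, A. P. Aguiar, P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Systems Letters* 5, 2021.
6. G. Rostomyan, K. Savla, P. A. Ioannou. A coupled control barrier function approach to deadlock-free multi-robot conflict resolution. arXiv:2611.16218, 2026.
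7. S. S. Mousavi, P. Mestres, A. D. Ames. Stability analysis in multi-constraint safety filters for linear systems. arXiv:2606.15942, 2026.
8. A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, A. D. Ames. Regions of attraction of CBF-based safety filters for stable planar linear systems. arXiv:2610.21221, 2026.
9. J. T. Schwartz, M. Sharir. On the "piano movers" problem II. *Advances in Applied Mathematics* 4, 1983.
10. C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64, 1990.
11. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.
12. M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138, 1995.
13. W. F. McColl. Planar crossovers. *IEEE Trans. Computers* C-30, 1981.
14. D. S. Graça, N. Zhong. An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. arXiv:1409.1163, 2014.
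15. D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
16. A. Lubiw, M. Schaefer. Recognizing penny and marble graphs is hard for existential theory of the reals. arXiv:2508.10136, 2025.
17. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
18. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
19. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
20. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. American Mathematical Society* 9, 1996.
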